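\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,tikz,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\len}{\mathrm{len}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ton}{\theta^{\mathrm{on}}}

\begin{document}

\title{Variable-Length Hypothesis Testing with Non-Cooperating Sensors: The Gaussian Exponent and Its Explicit Form at Small Type-I Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal type-II error exponent for testing against independence when $K\geq2$ sensors observe a scalar Gaussian source in independent Gaussian noises, their \emph{expected} rates are constrained, and they neither hear each other nor share randomness. For one sensor, a type-I error probability $\epsilon$ is known to multiply the rate by $1/(1-\epsilon)$. For several sensors this law fails. For all positive rates $R_k$ and all $\epsilon$ below a threshold that depends on the source and the rates, the exponent is the fixed-length exponent at rates $R_k/a_k$, maximized under the constraint that a Gaussian orthant probability $\Gamma(a_1,\ldots,a_K)$ is at least $1-\epsilon$. It is optimal for each sensor to fall silent when one of its samples crosses a threshold and otherwise to use a constant rate. To first order in $\epsilon$, the network obtains the gain of only one sensor. For arbitrary $\epsilon\in(0,1)$ we give a variational formula. For finite sources with full support and conditionally independent sensors, we also prove that on--off coding is optimal at small $\epsilon$, provided that the fixed-length exponent is differentiable with positive gradient at the given rates and, for $K\geq3$, that a balance condition holds.
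\end{abstract}

\section{Introduction}

Figure~\ref{fig1} shows a detection network with $K$ sensors. Sensor $k$ describes its observation $X_k^n$ by a bit string $\M_k$, and a detector combines these strings with its own observation $Y^n$. Under the hypothesis $H_0$ the sensors see independently corrupted copies of $Y^n$, and under $H_1$ their observations are independent of $Y^n$. The probability of wrongly rejecting $H_0$ (type-I error) may be as large as $\epsilon$. The probability of wrongly accepting it (type-II error) should decay with the largest possible exponent. Under \emph{maximum} rate constraints $R=(R_1,\ldots,R_K)$ and for $\epsilon\to0$, this exponent $\Theta(R)$ was found by Ahlswede and Csisz\'ar \cite{AC} for $K=1$ and is known for every $K$ from \cite{RW,CW,Zaidi}.

Salehkalaibar and Wigger \cite{SW} constrained only the \emph{expected} rate and showed that for $K=1$ the exponent rises to $\Theta(R/(1-\epsilon))$. Their sensor is silent with probability $\epsilon$ and spends the saved bits in the remaining cases, as in data compression with errors \cite{KY,KPV}. The result has been extended to cooperating sensors, multi-hop networks and broadcast networks \cite{Coop,Hop,BC}. In all these models, one terminal decides when to give up and its decision reaches every other transmitter.

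This paper treats sensors that cannot inform each other. To obtain the factor $1/(1-\epsilon)$ on all links by giving up, they would have to fall silent simultaneously. Their only means of coordination is the correlation of their observations, which ties the problem to non-interactive simulation \cite{Wit,KA}. They also have options that a single sensor lacks. A sensor can use many rate levels, or raise its rate when it suspects that another one is silent. Even for independent sensors and a linear $\Theta$, optimizing over these options is the problem of Samuels \cite{Samuels}, which was solved only recently \cite{Ling}.

We show that for Gaussian sources and small $\epsilon$ the following strategy is exactly optimal. Each sensor compares its first sample with a threshold. Above the threshold it is silent, and below it uses one fixed-length code. The detector rejects $H_0$ if any sensor is silent. This gives a finite-dimensional formula for the exponent, for any number of sensors and any positive rates. With $c_k=R_k\,\partial_k\Theta(R)$, the gain over fixed-length coding is $\epsilon\max_kc_k+o(\epsilon)$, whereas one shared coin would give $\epsilon\sum_kc_k+o(\epsilon)$. We also characterize the Gaussian exponent variationally for every $\epsilon$, and we prove the optimality of on--off coding at small $\epsilon$ for finite sources under the conditions of Theorem~\ref{thm2}.

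The converse has two parts. The first reduces an arbitrary code to a random vector of locally chosen rates. It is an information-density version of the known converses for the CEO problem \cite{Oohama,PTR,CW,Zaidi}. The second and main part shows that on--off rates are optimal. It combines Ekeland's variational principle \cite{Ekeland} with hypercontractivity \cite{Nelson,AG}. For Gaussian sources it also needs a remainder term in the multi-set version \cite{IM,Neeman} of Borell's noise stability theorem \cite{Borell}, which we derive.

\subsection{Notation}

Logarithms are natural, and $\len(\m)$ is the number of bits in the string $\m$ times $\log2$. We write $\K=\{1,\ldots,K\}$, $U_T=(U_k)_{k\in T}$, $x^{\pm}=\max\{\pm x,0\}$ and $\E[Z;A]=\E[Z\one_A]$. Vector inequalities are componentwise. The standard normal distribution function is $\Phi$, and $\imath$ denotes information density under $H_0$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability, and $o_{L^1}$ to convergence in mean.

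\begin{figure}[t]
\centering
\begin{tikzpicture}[thick,>=latex]
\node[draw] (a) at (1.5,1.4) {Tx $1$};
\node at (1.5,0.8) {$\vdots$};
\node[draw] (b) at (1.5,0) {Tx $K$};
\node[draw] (r) at (5.3,0.7) {Rx};
\draw[->] (0.2,1.4) node[left]{$X_1^n$} -- (a);
\draw[->] (0.2,0) node[left]{$X_K^n$} -- (b);
\draw[->] (a) -- node[above]{$\M_1$} (r);
\draw[->] (b) -- node[below]{$\M_K$} (r);
\draw[->] (5.3,1.6) node[right]{$Y^n$} -- (r);
\draw[->] (r) -- (6.3,0.7) node[right]{$\hat{\mathcal H}$};
\end{tikzpicture}
\caption{Non-cooperating sensors with $\E[\len(\M_k)]\leq nR_k$.}
\label{fig1}
\end{figure}

\section{System Model}

Let $K\geq2$. The tuples $(X_{1,i},\ldots,X_{K,i},Y_i)$, $i\geq1$, are i.i.d.\ with law
\begin{align}
H_0\colon&\quad P_{X_\K Y}=P_Y\textstyle\prod_kP_{X_k|Y},\\
H_1\colon&\quad P_{X_\K}\cdot P_Y .
\end{align}
We treat two classes of sources. For a \emph{Gaussian source}, under $H_0$,
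\begin{equation}
X_k=\rho_kY+\sqrt{1-\rho_k^2}\,N_k,\qquad \rho_k\in(0,1),
\end{equation}
with $Y,N_1,\ldots,N_K$ independent and standard normal. We put $s_k=\rho_k^2/(1-\rho_k^2)$. For a \emph{finite source}, all alphabets are finite and $P_{X_\K Y}$ is strictly positive.

The sensors have private seeds $\omega_1,\ldots,\omega_K$, uniform on $[0,1]$ and independent of each other and of the source. A seed can be split, so a fresh private coin is always available. Sensor $k$ sends $\M_k=\phi_k^{(n)}(X_k^n,\omega_k)\in\{0,1\}^*$, subject to
\begin{equation}\label{rate}
\E[\len(\M_k)]\leq nR_k,
\end{equation}
where $R_k>0$ throughout. The detector outputs $\hat{\mathcal H}=g^{(n)}(Y^n,\M_\K)\in\{H_0,H_1\}$. Its type-I and type-II error probabilities are denoted by $\alpha_n$ and $\beta_n$.

\begin{definition}
Let $\epsilon\in(0,1)$. An exponent $\theta$ is $(\epsilon,R)$-achievable if some sequence of codes satisfies \eqref{rate} and $\alpha_n\leq\epsilon$ for all large $n$, and $\liminf_n\frac1n\log\frac1{\beta_n}\geq\theta$. The supremum of these exponents is $\theta^*_\epsilon(R)$.
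\end{definition}

Let $\F_k=\sigma(X_k^\infty,\omega_k)$. A family of events or random variables indexed by $\K$ is \emph{local} if its $k$th member is $\F_k$-measurable. The law of a local family is the same under both hypotheses. An \emph{allocation} is a local family of nonnegative integrable random variables. Probabilities refer to $H_0$ unless stated otherwise.

\section{Optimal Error Exponent}

We first recall the fixed-length exponent \cite[Thm.~1 and Cor.~2]{Zaidi}. For a finite source and $r\geq0$,
\begin{multline}\label{Thetafin}
\Theta(r)=\sup\ \min_{T\subseteq\K}\Big\{I(U_T;Y|Q)\\
+\sum_{k\notin T}\big[r_k-I(U_k;X_k|Y,Q)\big]\Big\},
\end{multline}
where the supremum is over all laws $P_QP_{X_\K Y}\prod_kP_{U_k|X_kQ}$ with discrete $Q$ and $U_k$. For a Gaussian source, in the real-valued form that we need,
\begin{align}
\Theta(r)&=\max_{b\geq0}\Psi(r,b),\label{ThetaG}\\
\Psi(r,b)&=\min_{T\subseteq\K}\Big\{f_T(b)+\sum_{k\notin T}(r_k-b_k)\Big\},\label{Psi}\\
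f_T(b)&=\tfrac12\log\Big(1+\sum_{k\in T}s_k(1-e^{-2b_k})\Big).
\end{align}
The functions $\Theta$ and $\Psi$ are concave and Lipschitz, and $\Theta$ is nonnegative and nondecreasing. The only coding theorem we borrow is that, for finite sources, fixed-length codes with rates arbitrarily close to $r$ and arbitrarily small type-I error achieve every exponent below \eqref{Thetafin}.

For a Gaussian source and $a\in(0,1]^K$, define
\begin{equation}
\Gamma(a)=\Pr\big[X_k\leq\Phi^{-1}(a_k)\text{ for all }k\in\K\big].
\end{equation}

\begin{theorem}\label{thm1}
For every Gaussian source and all positive rates $R$, there is an $\epsilon_0>0$ such that for $0<\epsilon<\epsilon_0$,
\begin{equation}\label{main}
\theta^*_\epsilon(R)=\max_{a\colon\Gamma(a)\geq1-\epsilon}\Theta\Big(\frac{R_1}{a_1},\ldots,\frac{R_K}{a_K}\Big).
\end{equation}
\end{theorem}

For either class of sources, define the \emph{on--off exponent}
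\begin{equation}\label{onoff}
\ton_\epsilon(R)=\sup\ \Theta\Big(\frac{R_1}{\Pr[G_1]},\ldots,\frac{R_K}{\Pr[G_K]}\Big),
\end{equation}
where the supremum is over local events with $\Pr[\bigcap_kG_k]\geq1-\epsilon$. When $\Theta$ is differentiable at $R$, put
\begin{equation}
c_k=R_k\,\partial_k\Theta(R),\qquad c_{\max}=\max_kc_k .
\end{equation}
For Gaussian sources, $\Theta$ is always differentiable at $R$ and all $c_k$ are positive (Appendix~\ref{app:diff}).

\begin{theorem}\label{thm2}
For a finite source, suppose that $\Theta$ is differentiable at $R$, that all $c_k$ are positive, and that
\begin{equation}\label{balance}
c_j+c_l>c_{\max}\qquad\text{for all }j\neq l .
\end{equation}
Then $\theta^*_\epsilon(R)=\ton_\epsilon(R)$ for all sufficiently small $\epsilon>0$.
\end{theorem}

Given the other assumptions, \eqref{balance} is automatic for $K=2$ and for identical sensors with equal rates.

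\begin{theorem}\label{thm3}
For a Gaussian source and every $\epsilon\in(0,1)$, $\theta^*_\epsilon(R)$ equals the supremum $\tilde\theta_\epsilon$ of all $\theta$ for which there are allocations $r$ and $b$ with
\begin{equation}\label{allG}
b\leq r,\qquad\E[r]\leq R,\qquad\Pr[\Psi(r,b)<\theta]\leq\epsilon .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
(a) Under the assumptions of Theorem~\ref{thm1} or~\ref{thm2}, as $\epsilon\to0$,
\begin{equation}
\theta^*_\epsilon(R)=\Theta(R)+\epsilon\,c_{\max}+o(\epsilon).
\end{equation}
In particular, $\theta^*_\epsilon(R)<\Theta(R/(1-\epsilon))$ for small $\epsilon$.

(b) For two identical Gaussian sensors and any $\epsilon$ close enough to $1$, $\theta^*_\epsilon(R)$ exceeds the right-hand side of \eqref{main} at all sufficiently small equal rates.
\end{corollary}

Part (b) shows that Theorem~\ref{thm1} needs a restriction on $\epsilon$. This section proves the direct parts, and the converses follow in Sections~\ref{sec:conv} and~\ref{sec:onoff}.

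\smallskip
\noindent\textbf{Achievability}: We show that for all $0<\epsilon'<\epsilon$,
\begin{equation}\label{ach}
\theta^*_\epsilon(R)\geq\ton_{\epsilon'}(R)\quad\text{and}\quad\theta^*_\epsilon(R)\geq\tilde\theta_{\epsilon'},
\end{equation}
the second bound being for Gaussian sources. We begin with that bound. The code is a version of the quantize-bin-test scheme of \cite{RW}. We give the details because each sensor must encode without knowing the parameters that the others use.

Fix $\theta<\tilde\theta_{\epsilon'}$. Scale nearly optimal allocations down slightly and approximate them in $L^1$. This gives an integer $n_0$ and nonnegative, finite-valued \emph{modes} $(r_k,b_k)$, functions of $(X_k^{n_0},\omega_k)$, with $\E[r_k]<R_k$ and $\Pr[\Psi(r,b)<\theta]<\epsilon$. The code uses fresh coins and the samples after time $n_0$. As $n_0$ is fixed, we call their number $n$.

To a mode $(r_k,b_k)$ associate the test channel
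\begin{equation}
U_k=\sqrt{(e^{2b_k}-1)/(1-\rho_k^2)}\;X_k+N_k',
\end{equation}
with independent standard normal $N'_k$. Put $I_k=I(U_k;X_k)$. Then $I_k-I(U_k;Y)=b_k$ and $I(U_T;Y)=f_T(b)$. Fix $\delta>0$. Independently for each sensor and mode, draw $\lfloor e^{n(I_k+2\delta)}\rfloor$ codewords from $P_{U_k}^n$, and give each a uniformly random label of $\lceil nr_k/\log2\rceil$ bits.

\underline{\textit{Transmitter $k$}}: It announces its mode with a fixed number of bits. It marks each codeword $u^n$ of that mode independently with probability $\min\{1,e^{\imath(u^n;X_k^n)-n(I_k+\delta)}\}$ and sends the label of the first marked codeword. If none is marked, it sends a failure flag.

\underline{\textit{Receiver}}: It accepts $H_0$ exactly when no flag arrives, the announced modes satisfy $\Psi(r,b)\geq\theta$, and some codewords $u_1^n,\ldots,u_K^n$ with the received labels satisfy
\begin{equation}\label{test}
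\imath(u^n_T;Y^n)\geq n(I(U_T;Y)-\delta)\quad\text{for all }T\subseteq\K .
\end{equation}

\underline{\textit{Analysis}}: The constraint \eqref{rate} holds for large $n$. Fix modes with $\Psi(r,b)\geq\theta$ and average over the codebooks. Given $X_k^n$, a codeword is marked with probability $(1-o_P(1))e^{-n(I_k+\delta)}$. The first marked codeword has law proportional to $\min\{P^n_{U_k|X_k},e^{n(I_k+\delta)}P^n_{U_k}\}$, which is within $o_P(1)$ of $P^n_{U_k|X_k}$ in total variation. By the law of large numbers, the conditional type-I error probability tends to zero.

Under $H_1$, take a union bound over a tuple of marked codewords and a tuple with the same labels that satisfies \eqref{test}. Let $T$ be the set of sensors at which their indices agree.
\begin{itemize}
\item The mean measure of the marked codewords of sensor $k$ is at most $e^{n\delta}P^n_{U_k|X_k}$. By \eqref{test} for $T$ and Markov's inequality, the sensors in $T$ contribute a factor of at most $e^{n|T|\delta-n(f_T(b)-\delta)}$.
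\item By \eqref{test} for $\{k\}$, whatever the observations, a sensor $k\notin T$ contributes at most
\[
e^{n\delta}e^{n(I_k+2\delta)}e^{-nr_k}e^{-n(I(U_k;Y)-\delta)}=e^{-n(r_k-b_k-4\delta)}.
\]
\end{itemize}
The conditional type-II error probability is thus at most $2^Ke^{-n(\theta-(4K+1)\delta)}$. There are finitely many combinations of modes, so by Markov's inequality one realization of the codebooks serves all of them. Letting $\delta\to0$ proves the second bound in \eqref{ach}.

For the first bound, approximate the events in \eqref{onoff} by events that depend on the seeds and on $n_0$ samples. Sensor $k$ reports whether $G_k$ occurs. If it does, the sensor encodes the remaining samples at a fixed rate slightly below $R_k/\Pr[G_k]$. The detector applies the fixed-length test if all $G_k$ occur and rejects $H_0$ otherwise. For finite sources the fixed-length code is that of \cite{Zaidi}. For Gaussian sources it is the code above with one mode, whose analysis did not use $b\leq r$.

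\section{Proof of Converse to Theorem~\ref{thm3}}\label{sec:conv}

For either class of sources, let $\bar\theta_\epsilon$ be the supremum of all $\theta$ for which some allocation $r$ satisfies
\begin{equation}\label{alloc}
\E[r]\leq R,\qquad\Pr[\Theta(r)<\theta]\leq\epsilon .
\end{equation}
For Gaussian sources, $\tilde\theta_\epsilon\leq\bar\theta_\epsilon$ because $\Psi(r,b)\leq\Theta(r)$.

\begin{lemma}\label{lem:cont}
The functions $\tilde\theta_\epsilon$ and $\bar\theta_\epsilon$ are continuous in $\epsilon\in(0,1)$ and do not exceed $\Theta(R/(1-\epsilon))$.
\end{lemma}
\begin{IEEEproof}
Let \eqref{allG} hold with $\theta\geq0$, and let $(\bar r,\bar b)$ be the conditional mean of $(r,b)$ given $\Psi(r,b)\geq\theta$. Then $\bar b\leq\bar r\leq R/(1-\epsilon)$, and $\Psi(\bar r,\bar b)\geq\theta$ by concavity. This gives the upper bound.

Now let each sensor add $(\bar r_k,\bar b_k)$ to $(r_k,b_k)$ with probability $\delta$, using a fresh coin. As a function of the variables $b_k$ and $r_k-b_k$, $\Psi$ is nondecreasing. The probability in \eqref{allG} therefore drops to at most $(1-\delta^K)\epsilon$. Dividing both allocations by $1+\delta/(1-\epsilon)$ restores the rate constraints, and concavity gives
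\begin{equation}
\tilde\theta_\epsilon\geq\tilde\theta_{(1-\delta^K)\epsilon}\geq\frac{\tilde\theta_\epsilon}{1+\delta/(1-\epsilon)} .
\end{equation}
Continuity follows. For $\bar\theta_\epsilon$, omit $b$ and replace $\Psi$ by $\Theta$.
\end{IEEEproof}

\begin{proposition}\label{prop1}
For all $\epsilon\in(0,1)$, $\theta^*_\epsilon(R)\leq\tilde\theta_\epsilon$ for Gaussian sources and $\theta^*_\epsilon(R)\leq\bar\theta_\epsilon$ for finite sources.
\end{proposition}

With \eqref{ach} and Lemma~\ref{lem:cont}, this proves Theorem~\ref{thm3}. To prove the proposition, fix a sequence of codes that achieves an exponent $\theta$ and put $r_k=\len(\M_k)/n$. For $\theta'<\theta$,
\begin{align}
\Pr[\imath(\M_\K;Y^n)<n\theta']&\leq\alpha_n+e^{n\theta'}\beta_n\nonumber\\
&\leq\epsilon+o(1).\label{NP}
\end{align}
By Lemma~\ref{lem:cont}, it suffices to bound $\frac1n\imath(\M_\K;Y^n)$ by $\Psi(r,b)+o_P(1)$ for some allocation $b\leq r$, or by $\Theta(r)+o_P(1)$ for finite sources.

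\smallskip
\noindent\underline{\textit{Use of the rate constraints}}: Assign the weight $2^{-\ell}/((\ell+1)(\ell+2))$ to every string of $\ell$ bits. These weights sum to one. Comparing them with $P_{\M_k}$ gives $H(\M_k)=O(n)$ and, by Markov's inequality,
\begin{equation}\label{kraft}
-\log P(\M_k)\leq nr_k+o_P(n).
\end{equation}
Let $g_k=P(\M_k|Y^n)$. The messages are independent given $Y^n$, so
\begin{equation}\label{iT}
\imath(\M_T;Y^n)=-\log P(\M_T)+\sum_{k\in T}\log g_k .
\end{equation}
The ratio $P(\M_T)\prod_{k\notin T}P(\M_k)/P(\M_\K)$ has mean at most one. With \eqref{kraft} and \eqref{iT}, this yields for every $T$
\begin{equation}\label{cut}
\imath(\M_\K;Y^n)\leq\imath(\M_T;Y^n)+\sum_{k\notin T}(nr_k+\log g_k)+o_P(n).
\end{equation}
For finite sources the proof continues in Appendix~\ref{app:fin}. In the rest of this section the source is Gaussian.

\smallskip
\noindent\underline{\textit{Construction of the allocation $b$}}: Let $\hat N_k=\E[N_k^n|\M_k,Y^n]$. Differentiating the Gaussian density shows that the gradient of $\log g_k$ with respect to $Y^n$ is $\sqrt{s_k}\,\hat N_k$. Given $\F_k$, the vector $Y^n$ is Gaussian with covariance at most the identity. The Gaussian Poincar\'e inequality, used similarly in \cite{PV}, gives
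\begin{equation}
\E[\Var(\log g_k|\F_k)]\leq s_k\E\|\hat N_k\|^2\leq s_kn .
\end{equation}
Let $b_k$ be $-\frac1n\E[\log g_k|\F_k]$ rounded up to a multiple of $n^{-1/2}$. Then
\begin{equation}\label{bk}
-\log g_k=nb_k+o_{L^1}(n).
\end{equation}
Since $\E[b_k]=O(1)$, we have $H(b_k)=O(\log n)$.

From now on we append $b_k$ to $\M_k$, leaving $r_k$ unchanged. This increases $-\log g_k$ and $-\log P(\M_k)$ by nonnegative terms of mean $O(\log n)$. Hence \eqref{NP}--\eqref{bk} hold for the enlarged messages, for which we keep the notation $\M_k$, $g_k$ and $\hat N_k$.

\smallskip
\noindent\underline{\textit{Upper bounding the error exponent}}: The conditional law of $N_k^n$ given $(\M_k,Y^n)$ has density at most $1/g_k$ with respect to the standard normal law. Its divergence from that law is thus at most $-\log g_k$. With $\sigma_k=\frac1n\E[\|N_k^n\|^2|\M_k,Y^n]$, the Gaussian maximum-entropy bound gives
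\begin{equation}
-\log g_k\geq\tfrac n2\Big[\sigma_k-1-\log\big(\sigma_k-\tfrac1n\|\hat N_k\|^2\big)\Big].
\end{equation}
Here $\sigma_k\to1$ in $L^2$, and $\frac1n\|\hat N_k\|^2\leq\sigma_k$ is uniformly integrable. By \eqref{bk},
\begin{equation}
\tfrac1n\|\hat N_k\|^2\leq1-e^{-2b_k}+o_{L^1}(1).
\end{equation}

The conditional density of $Y^n$ given $\M_T$ has score function $S_T=-Y^n+\sum_{k\in T}\sqrt{s_k}\hat N_k$. Given $Y^n$, the vectors $\hat N_k$ are independent and centered, with covariance at most the identity. So $\E\langle Y^n,\hat N_k\rangle^2\leq n$, and $\E\langle\hat N_j,\hat N_k\rangle^2\leq n$ for $j\neq k$. The cross terms in $\|S_T\|^2$ are therefore negligible, and
\begin{equation}
\tfrac1n\|S_T\|^2\leq e^{2f_T(b)}+o_{L^1}(1).
\end{equation}
As $f_T(b)$ is a function of $\M_T$, the same bound holds for $\mathcal J/n$, where $\mathcal J=\E[\|S_T\|^2|\M_T]$ is the Fisher information of the conditional density. Stam's inequality \cite{DCT} states that the differential entropy of this density is at least $\frac n2\log(2\pi en/\mathcal J)$. Therefore
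\begin{align}
\E[\imath(\M_T;Y^n)|\M_T]&\leq\tfrac n2\log\tfrac{\mathcal J}n+\tfrac12\big(\E[\|Y^n\|^2|\M_T]-n\big)\nonumber\\
&\leq nf_T(b)+o_P(n).
\end{align}
By \eqref{iT} and \eqref{bk}, $\imath(\M_T;Y^n)$ differs from a function of $\M_T$ by $o_{L^1}(n)$. It thus obeys the same bound as its conditional mean. Inserting this and \eqref{bk} into \eqref{cut}, for every $T$, gives
\begin{equation}
\tfrac1n\imath(\M_\K;Y^n)\leq\Psi(r,b)+o_P(1).
\end{equation}
Finally, $\E[P(\M_k)/g_k]\leq1$, \eqref{kraft} and \eqref{bk} give $b_k\leq r_k+o_P(1)$. We may thus replace $b_k$ by $\min\{b_k,r_k\}$, which completes the proof.

\section{Proof of Converse to Theorems~\ref{thm1} and~\ref{thm2}}\label{sec:onoff}

The first lemma limits how well the sensors can coordinate.

\begin{lemma}\label{lem:noise}
For every Gaussian or finite source there are $\gamma\in(0,1)$ and $C_0<\infty$ with the following properties.
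\begin{enumerate}
\item If $f$ is $\F_k$-measurable and $g$ is determined by $Y^\infty$ and $(\F_j)_{j\neq k}$, then $\E[fg]\leq\|f\|_2\|g\|_{2/(1+\gamma)}$. For events $A$ and $B$ of these two kinds,
\begin{equation}\label{sse}
\Pr[A\cap B]^2\leq\Pr[A]\Pr[B]^{1+\gamma}.
\end{equation}
\item If $(f_k)$ is local and integrable and $m_k$ is a median of $f_k$, then
\begin{equation}\label{poin}
\E|f_k-m_k|\leq C_0\,\E\Big|\sum_jf_j\Big| .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) There is a $q\in(1,2)$ such that $\|\E[g(Y)|X_k]\|_2\leq\|g(Y)\|_q$ for all $g$ and $k$, and this inequality extends to i.i.d.\ sequences. For Gaussian sources one can take $q=1+\max_k\rho_k^2$ \cite{Nelson}, and for positive pmfs see \cite{AG}. By conditional independence we may replace $g$ by $\E[g|Y^\infty]$. The Cauchy--Schwarz inequality then gives the claim with $\gamma=2/q-1$.

2) The maximal correlation $\varrho$ between $\F_k$ and $Y^\infty$ equals that of $(X_k,Y)$ and is smaller than one \cite{Wit}. Obtain $f_k'$ by resampling sensor $k$ given $Y^\infty$. This does not change the law of the sum, so $\E|f_k-f_k'|\leq2\E|\sum_jf_j|$. If $p=\Pr[f_k>x]$, then exactly one of $f_k,f'_k$ exceeds $x$ with probability
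\begin{align*}
2\E[\Var(\one_{\{f_k>x\}}|Y^\infty)]&\geq2(1-\varrho^2)p(1-p)\\
&\geq(1-\varrho^2)\min\{p,1-p\}.
\end{align*}
Integration over $x$ gives $\E|f_k-f'_k|\geq(1-\varrho^2)\E|f_k-m_k|$.
\end{IEEEproof}

By \eqref{sse}, local events $A_k$ whose probabilities tend to zero are nearly disjoint:
\begin{equation}\label{disj}
\sum_k\Pr[A_k]\leq(1+o(1))\Pr[\text{exactly one }A_k\text{ occurs}].
\end{equation}

We use Borell's theorem \cite{Borell} in the following form. Take two standard Gaussian sequences whose coordinate pairs are i.i.d.\ with positive correlation. Among events $A$ and $B$ of given probabilities that depend on the respective sequences, $\Pr[A\cap B]$ is largest for parallel half-spaces in the first coordinates. Independent seeds do not increase the maximum, because the probability is bilinear in the conditional probabilities of $A$ and $B$ given the sequences.

\begin{lemma}\label{lem:stab}
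For a Gaussian source, let $\mathcal M\subseteq\K$ be nonempty. For $k\in\mathcal M$, let $G_k\in\F_k$ have probability $\Phi(u_k)$, $u_k\in\mathbb R$, and put $G'_k=\{X_{k,1}\leq u_k\}$. Let $\tau_k\sim\mathcal N(u_k/\rho_k,1/s_k)$ be independent, and let $k^\star$ be the index of the smallest $\tau_k$. There is a function $\chi$ of $Y^\infty$, with values in $[0,1]$, such that
\begin{equation}\label{stab1}
\E[\chi]\leq\Pr\Big[\bigcap_{k\in\mathcal M}G'_k\Big]-\Pr\Big[\bigcap_{k\in\mathcal M}G_k\Big]
\end{equation}
and, for all $\mathcal S\subset\mathcal M$ and $j\in\mathcal M\setminus\mathcal S$,
\begin{equation}\label{stab2}
\Pr\Big[G_j^c\cap\bigcap_{i\in\mathcal S}G_i\,\Big|\,Y^\infty\Big]\leq\chi+\Pr[k^\star\notin\mathcal S].
\end{equation}
\end{lemma}
\begin{IEEEproof}
The decreasing function $\bar p_k(y)=\Pr[\tau_k\geq y]$ equals $\Pr[G'_k|Y_1=y]$. The variables $V_k=\bar p_k(\tau_k)$ are independent and uniform. The function $\psi_k(p)=\Pr[k^\star=k,V_k\leq p]$ is convex, because its derivative $\Pr[k^\star=k|V_k=p]$ is nondecreasing. For $p\in[0,1]^{\mathcal M}$,
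\begin{multline}\label{gap}
\sum_k\psi_k(p_k)-\prod_kp_k\\
=\Pr[V_{k^\star}\leq p_{k^\star}\text{ and }V_k>p_k\text{ for some }k].
\end{multline}
This vanishes if $p_k=\bar p_k(y)$ for all $k$, since then $V_{k^\star}\leq p_{k^\star}$ means $\min_k\tau_k\geq y$. For any $p$ it is at least $(1-p_j)\prod_{i\in\mathcal S}p_i-\Pr[k^\star\notin\mathcal S]$.

Let $\chi$ be the value of \eqref{gap} at $p_k=\Pr[G_k|Y^\infty]$. Then \eqref{stab2} follows by conditional independence. Borell's theorem for the events $G_k$ and $\{p_k>x\}$ gives $\E(p_k-x)^+\leq\E(\bar p_k(Y_1)-x)^+$ for all $x$. As the means agree, $\E\psi_k(p_k)\leq\E\psi_k(\bar p_k(Y_1))$. Hence
\[
\E[\chi]\leq\E\prod_k\bar p_k(Y_1)-\E\prod_kp_k,
\]
which is \eqref{stab1}.
\end{IEEEproof}

Since $\chi\geq0$, \eqref{stab1} recovers the optimality of half-spaces \cite{IM,Neeman}. So for Gaussian sources, $\ton_\epsilon(R)$ equals the right-hand side of \eqref{main}. By \eqref{ach}, Lemma~\ref{lem:cont} and Proposition~\ref{prop1}, both theorems now follow from the next statement.

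\begin{proposition}\label{prop2}
Under the assumptions of Theorem~\ref{thm1} or~\ref{thm2}, $\bar\theta_\epsilon=\ton_\epsilon(R)$ for all sufficiently small $\epsilon$.
\end{proposition}

The allocations $r_k=\one_{G_k}R_k/\Pr[G_k]$ show that $\bar\theta_\epsilon\geq\ton_\epsilon(R)$. Suppose that the inequality is strict along a sequence $\epsilon\to0$. For each such $\epsilon$, fix a number $\theta>\ton_\epsilon(R)\geq\Theta(R)$ and an allocation $r$ that satisfy \eqref{alloc}. We derive the contradiction $\ton_\epsilon(R)\geq\theta$. Below, $O$ and $o$ refer to this sequence, $\epsilon$ is sufficiently small, and we pass to subsequences freely.

Call sensor $k$ \emph{heavy} if $c_k=c_{\max}$ and \emph{light} otherwise. Fix $\kappa\in(0,1)$ so small that
\begin{align}
K\kappa&<c_j&&\text{for all }j,\label{k1}\\
\tfrac{c_{\max}}{1-\kappa}+K\kappa&<c_j+c_l&&\text{if }c_j+c_l>c_{\max},\label{k2}\\
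(1+\kappa)(c_j+K\kappa)&<c_{\max}&&\text{if $j$ is light}.\label{k3}
\end{align}

\noindent\underline{\textit{Step 1: Linearization}}: By concavity, the variable $\nabla\Theta(R)\cdot(r-R)$ is nonnegative when $\Theta(r)\geq\theta$. It is always at least $-\sum_kc_k$, and its mean is nonpositive. Its $L^1$-norm is therefore $O(\epsilon)$. As $\E[r]\leq R$ and the gradient is positive, $\E[r_k]=R_k-O(\epsilon)$. If $m_k$ is a median of $r_k$, then \eqref{poin} gives
\begin{equation}
\E|r_k-m_k|=O(\epsilon),\qquad m_k=R_k+O(\epsilon).
\end{equation}
Let $\lambda$ be a supergradient of $\Theta$ at $m$. Since $\Theta$ is concave and differentiable at $R$, we have $\lambda\to\nabla\Theta(R)$. Define
\begin{gather*}
z_k=\lambda_kr_k,\qquad\tilde c_k=\lambda_km_k,\qquad\mu=\max_k\tilde c_k,\\
t=\textstyle\sum_k\tilde c_k+\theta-\Theta(m).
\end{gather*}
Then $\tilde c_k\to c_k$ and $\mu\to c_{\max}$, and $t=\sum_k\tilde c_k+O(\epsilon)$ by Lemma~\ref{lem:cont}. Moreover $\Theta(r)\geq\theta$ implies $\sum_kz_k\geq t$. For an allocation $v$, put $\|v\|=\sum_k\E|v_k|$ and
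\begin{equation}
J(v)=\sum_k\E[v_k]+\mu\Pr\Big[\sum_kv_k<t\Big].
\end{equation}
Thus $\|z-\tilde c\|=O(\epsilon)$ and
\begin{equation}\label{Jz}
J(z)\leq\textstyle\sum_k\E[z_k]+\mu\epsilon\leq t+O(\epsilon).
\end{equation}

\noindent\underline{\textit{Step 2: Passing to an approximate equilibrium}}: The allocations $v$ with $\|v-\tilde c\|\leq\sqrt\epsilon$ form a complete metric space, on which $J$ is nonnegative and lower semicontinuous. Ekeland's principle \cite{Ekeland} provides a point $v$ of this space such that
\begin{align}
J(v)+\kappa\|v-z\|&\leq J(z),\label{E1}\\
J(v')+\kappa\|v'-v\|&\geq J(v)\quad\text{for all $v'$ in the space}.\label{E2}
\end{align}

We first show that $d=\|v-\tilde c\|$ is $O(\epsilon)$. Put $\xi_k=(\tilde c_k-v_k)^+\leq\mu$. If $\sum_j\xi_j>\mu$, then some $\xi_k$ exceeds $\mu/K$. Hence
\begin{align}
J(v)&\geq\E\min\big\{t,\ \textstyle\sum_kv_k+\mu\big\}\nonumber\\
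&\geq t-O(\epsilon)-\E\big(\textstyle\sum_j\xi_j-\mu\big)^+\nonumber\\
&\geq t-O(\epsilon)-\textstyle\sum_k\sum_{j\neq k}\E[\xi_j;\xi_k>\mu/K]\nonumber\\
&\geq t-O(\epsilon)-O(d^{1+\gamma/2}),
\end{align}
where the last step uses part 1 of Lemma~\ref{lem:noise} and Markov's inequality. With \eqref{Jz} and \eqref{E1} we get $\kappa d\leq O(\epsilon)+o(d)$, so $d=O(\epsilon)$. Thus \eqref{E2} applies to all allocations with $\|v'-v\|=O(\epsilon)$. Also, by \eqref{Jz} and \eqref{E1}, the event
\[
\mathcal E=\big\{\textstyle\sum_kv_k\geq t\big\}
\]
has $\Pr[\mathcal E^c]=O(\epsilon)$.

Now set $v_k$ to zero on an event $A\in\F_k$ with $\E[v_k;A]\leq\epsilon$. Then \eqref{E2} gives
\begin{equation}\label{BR}
(1-\kappa)\E[v_k;A]\leq\mu\Pr[A\cap\mathcal E].
\end{equation}
Every $A\in\F_k$ is a finite disjoint union of such events, so \eqref{BR} holds for all $A\in\F_k$. In particular, almost surely,
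\begin{equation}\label{cap}
v_k\leq\mu/(1-\kappa).
\end{equation}

\noindent\underline{\textit{Step 3: Equalizing the rates of active sensors}}: Let $G_k=\{v_k>\kappa\}$ and $A_k=G_k^c$, so that $\Pr[A_k]=O(\epsilon)$. We call sensor $k$ \emph{silent} on $A_k$. For $k\geq2$ let $t_k$ be a conditional median of $v_k$ given $G_k$, and let $t_1=t-\sum_{k\geq2}t_k$. Then $t_k=\tilde c_k+O(\epsilon)$ for all $k$. Define
\begin{gather*}
\zeta_k=(v_k-t_k)\one_{G_k},\qquad\Sigma=\textstyle\sum_k\zeta_k,\\
w=\textstyle\sum_k\E|\zeta_k|,\qquad w'=\sum_k\E[v_k;A_k].
\end{gather*}
Both $w$ and $w'$ are $O(\epsilon)$. Zero is a median of $\zeta_k$ for $k\geq2$. So \eqref{poin} and the triangle inequality for $\zeta_1$ give
\begin{equation}\label{spread}
\E|\Sigma|\geq\kappa_0w,\qquad\kappa_0=1/(1+2KC_0).
\end{equation}

We claim that $\E[\Sigma^-]=o(w)$. Since $\zeta_k\geq v_k-t_k$, we have $\Sigma\geq0$ on $\mathcal E$. Fix $k$ and $x>0$, and put
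\[
A=\{\zeta_k<-x\},\qquad B=\textstyle\bigcup_{j\neq k}\{\zeta_j>x/K\}.
\]
Then $A\cap\mathcal E\subseteq B$ and $v_k>\kappa$ on $A$. By \eqref{BR}, $\Pr[A]=O(\Pr[A\cap B])$, and so $\Pr[A]=O(\Pr[B]^{1+\gamma})$ by \eqref{sse}. Uniformly in $x$,
\[
\Pr[A\cap\mathcal E^c]\leq\Pr[A]^{\frac1{1+\gamma}}\Pr[\mathcal E^c]^{\frac\gamma{1+\gamma}}=o(1)\Pr[B].
\]
Integration over $x$ gives $\E[\zeta_k^-;\mathcal E^c]=o(w)$, which proves the claim.

By \eqref{spread}, $\E[\Sigma]=\E|\Sigma|-2\E[\Sigma^-]\geq(\kappa_0-o(1))w$. Equivalently,
\begin{equation}\label{save}
\sum_kt_k\Pr[G_k]\leq\sum_k\E[v_k]-w'-(\kappa_0-o(1))w .
\end{equation}

\noindent\underline{\textit{Step 4: Standing in for a silent sensor does not pay}}: We construct local events $G'_k$ with
\begin{equation}\label{goal}
\begin{aligned}
\Pr[G'_k]&=\Pr[G_k]+o(w),\\
\Pr\big[\textstyle\bigcap_kG'_k\big]&\geq\Pr[\mathcal E]-o(w).
\end{aligned}
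\end{equation}
The obstacle is the event $\mathcal E'=\mathcal E\cap\bigcup_jA_j$, on which the sum reaches $t$ although a sensor is silent. Let $B_l=\{\zeta_l>\kappa\}$, so that $\Pr[B_l]\leq w/\kappa$. On $\mathcal E\cap A_j$ we have $\sum_{k\neq j}\zeta_k\geq t_j-\kappa$. Therefore:
\begin{itemize}
\item at least one $B_l$ with $l\neq j$ occurs, by \eqref{k1};
\item two or more of the $B_l$ occur with probability $o(w)$, by \eqref{sse};
\item if only $B_l$ occurs, then $t_j+t_l\leq\mu/(1-\kappa)+K\kappa$ by \eqref{cap}, and so $c_j+c_l\leq c_{\max}$ by \eqref{k2}.
\end{itemize}
If $w=0$, or if \eqref{balance} holds, it follows that $\Pr[\mathcal E']=o(w)$, and $G'_k=G_k$ satisfies \eqref{goal}. This covers Theorem~\ref{thm2}.

Let now the source be Gaussian and $w>0$. In the third case above, sensor $l$ and all silent sensors are light. With $F_j=A_j\cap\bigcap_{i\text{ heavy}}G_i$, we obtain
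\begin{equation}\label{comp}
\Pr[\mathcal E']\leq o(w)+\sum_{j\neq l\text{ both light}}\Pr[B_l\cap F_j].
\end{equation}
Along a subsequence, each sensor is either \emph{minor}, with $\Pr[A_k]=o(w)$, or \emph{major}, with $w=O(\Pr[A_k])$. A minor $j$ contributes $o(w)$ to \eqref{comp}. If no light sensor is major, we can again take $G'_k=G_k$. Otherwise, apply Lemma~\ref{lem:stab} to the set $\mathcal M$ of major sensors. This defines $G'_k$ and $u_k\to\infty$ for $k\in\mathcal M$. For minor $k$, let $G'_k$ be the sure event. The first line of \eqref{goal} then holds.

We next show that
\begin{equation}\label{light}
\Pr[k^\star\text{ is light}]=o(1).
\end{equation}
Let $j$ be light and major, and put $B=\bigcup_{i\neq j}(A_i\cup\{|\zeta_i|>\kappa\})$. Raise $v_j$ to $t_j+K\kappa$ on $A_j$. On $A_j\setminus B$, the sum $\sum_kv_k$ is below $t$ before this change and at least $t$ after it. So \eqref{E2} gives
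\[
\mu\Pr[A_j\setminus B]\leq(1+\kappa)(t_j+K\kappa)\Pr[A_j].
\]
By \eqref{k3}, $\Pr[B|A_j]$ is bounded away from zero. The events $\{|\zeta_i|>\kappa\}$ and the minor events $A_i$ in $B$ have probability $O(w)=O(\Pr[A_j])$. By \eqref{sse}, their conditional probabilities given $A_j$ tend to zero. Hence $\Pr[A_i|A_j]$ is bounded away from zero for some major $i\neq j$.

By Borell's theorem, $\Pr[X_i>u_i|X_j>u_j]$ is then bounded away from zero as well. Given $X_j>u_j$, we have $X_i=\rho_i\rho_ju_j+O_P(1)$. Thus $u_i\leq\rho_i\rho_ju_j+O(1)$, and
\[
\frac{u_j}{\rho_j}-\frac{u_i}{\rho_i}\geq\Big(\frac1{\rho_j}-\rho_j\Big)u_j-O(1)\to\infty .
\]
So $\Pr[\tau_j\leq\tau_i]\to0$, which proves \eqref{light}.

Let $D_0=O(\epsilon)$ be the right-hand side of \eqref{stab1}, and take for $\mathcal S$ the heavy major sensors. For a light major $j$, \eqref{stab2} and \eqref{light} give $\Pr[F_j|Y^\infty]\leq\chi+o(1)$. For a light $l\neq j$, the events $B_l$ and $F_j$ are independent given $Y^\infty$. By part 1 of Lemma~\ref{lem:noise},
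\begin{align*}
\Pr[B_l\cap F_j]&\leq\E[\chi;B_l]+o(w)\\
&\leq\sqrt{\Pr[B_l]\,D_0^{1+\gamma}}+o(w)=o(w+D_0).
\end{align*}
Together with \eqref{comp}, this gives
\begin{align*}
\Pr[\mathcal E]&\leq\Pr\big[\textstyle\bigcap_{k\in\mathcal M}G_k\big]+\Pr[\mathcal E']\\
&\leq\Pr\big[\textstyle\bigcap_kG'_k\big]-D_0+o(w+D_0),
\end{align*}
and the second line of \eqref{goal} follows.

\smallskip
\noindent\underline{\textit{Step 5: Restoring the constraints}}: Put $a_k=\Pr[G'_k]$ and $\epsilon'=1-\Pr[\bigcap_kG'_k]$, and let
\[
\Delta=\|v-z\|+w+w'=O(\epsilon),\qquad\kappa_1=\min\{\kappa,\kappa_0/2\}.
\]
By \eqref{Jz}, \eqref{E1}, \eqref{save} and \eqref{goal},
\begin{equation}\label{gain}
\sum_kt_ka_k+\mu\epsilon'\leq\sum_k\E[z_k]+\mu\epsilon-\kappa_1\Delta .
\end{equation}
We also have $\E|z_k-t_k\one_{G_k}|\leq\Delta$. Since $\tilde c_k$ is a median of $z_k$ and $\Pr[G_k]\geq3/4$, this implies
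\begin{equation}\label{close}
\E[z_k]-t_ka_k=O(\Delta),\qquad|t_k-\tilde c_k|\leq4\Delta .
\end{equation}
Define $\eta$ by $\mu\eta=\sum_k(\E[z_k]-t_ka_k)-\kappa_1\Delta$. Then $\eta=O(\Delta)$, and $\epsilon'\leq\epsilon+\eta$ by \eqref{gain}.

We change the $G'_k$ into local events $G''_k$ with $\Pr[\bigcap_kG''_k]\geq1-\epsilon$ and probabilities $a''_k=a_k+O(\Delta)$ such that
\begin{equation}\label{exch}
\sum_kt_ka''_k\leq\sum_kt_ka_k+\mu\eta+o(\Delta).
\end{equation}
\begin{itemize}
\item If $\eta\leq0$, one heavy sensor also falls silent on a fresh coin of probability $|\eta|$. This saves $(\mu+o(1))|\eta|$.
\item If $\eta>0$ and $\epsilon'\leq\epsilon$, nothing is changed.
\item If $\epsilon'>\epsilon$, each silent sensor becomes active with probability $\sigma$, where $\sigma$ is chosen so that $\Pr[\bigcap_kG''_k]=1-\epsilon$. The increase $\epsilon'-\epsilon\leq\eta$ in this probability is at least $\sigma$ times the probability that exactly one sensor was silent. By \eqref{disj}, $\sum_k(a''_k-a_k)=\sigma\sum_k(1-a_k)\leq(1+o(1))\eta$.
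\end{itemize}

Let $\hat r_k=\E[r_k]/a''_k\leq R_k/a''_k$. Then
\[
\lambda_k\hat r_k-t_k=(\E[z_k]-t_ka''_k)/a''_k .
\]
Each numerator is $O(\Delta)$, their sum is at least $(\kappa_1-o(1))\Delta$ by \eqref{exch}, and $a''_k\to1$. With \eqref{close} we obtain
\[
\hat r=m+O(\Delta),\qquad\lambda\cdot\hat r\geq t+(\kappa_1-o(1))\Delta .
\]
A supergradient $\hat\lambda$ of $\Theta$ at $\hat r$ also tends to $\nabla\Theta(R)$. Consequently
\begin{align*}
\ton_\epsilon(R)\geq\Theta(\hat r)&\geq\Theta(m)+\hat\lambda\cdot(\hat r-m)\\
&\geq\Theta(m)+\lambda\cdot(\hat r-m)-o(\Delta)\\
&\geq\theta+(\kappa_1-o(1))\Delta\geq\theta .
\end{align*}
This contradiction proves Proposition~\ref{prop2}, and with it Theorems~\ref{thm1} and~\ref{thm2}.

\smallskip
\noindent\underline{\textit{Proof of Corollary~\ref{cor}}}: (a) The objective in \eqref{onoff} equals $\Theta(R)+\sum_kc_k\Pr[G_k^c]+o(\epsilon)$, and $\sum_k\Pr[G_k^c]\leq(1+o(1))\epsilon$ by \eqref{disj}. The resulting upper bound is met when one heavy sensor is silent with probability $\epsilon$. In contrast, $\Theta(R/(1-\epsilon))=\Theta(R)+\epsilon\sum_kc_k+o(\epsilon)$.

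(b) Let $\rho_1=\rho_2=\rho$ and $R_1=R_2=R_0$. Averaging the terms $T=\K$ and $T=\emptyset$ in \eqref{Psi} with weights $1-\rho^2$ and $\rho^2$, and using $f_\K(b)\leq\sum_ks_kb_k$, gives $\Theta(r)\leq\rho^2(r_1+r_2)$. If $\Gamma(a)\geq1-\epsilon$ and $a_1\leq a_2$, then $a_1\geq1-\epsilon$, and $a_2\geq(1-\epsilon)^{2/(2+\gamma)}$ by \eqref{sse}. The right-hand side of \eqref{main} is thus at most
\[
\frac{\rho^2R_0}{1-\epsilon}\Big(1+(1-\epsilon)^{\gamma/(2+\gamma)}\Big).
\]
Now let each sensor independently choose $r_k=R_0/(1-\sqrt\epsilon)$ with probability $1-\sqrt\epsilon$ and $r_k=0$ otherwise, and let $b_k=(1-\rho^2)r_k$. As $R_0\to0$, $\Psi(r,b)=\rho^2(r_1+r_2)+o(R_0)$. With probability $1-\epsilon$ at least one sensor is active, so Theorem~\ref{thm3} gives
\[
\theta^*_\epsilon(R)\geq\frac{\rho^2R_0}{1-\epsilon}(1+\sqrt\epsilon)-o(R_0).
\]
This is larger when $\epsilon$ is close to one and $R_0$ is small.

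\section{Conclusion}

For non-cooperating Gaussian sensors under expected-rate constraints, the optimal exponent is given by a variational formula for all $\epsilon$, and by a maximization over $K$ silence probabilities for small $\epsilon$. In the latter regime, the single-sensor factor $1/(1-\epsilon)$ of \cite{SW} has to be divided among the links, and Gaussian noise stability determines which divisions are possible. The same on--off structure is optimal for finite sources under the conditions of Theorem~\ref{thm2}, although there \eqref{onoff} remains an optimization over events. We have not determined the largest admissible $\epsilon_0$, nor whether \eqref{balance} is needed for finite sources.

\appendices

\section{Proof of Proposition~\ref{prop1} for Finite Sources}\label{app:fin}

For a probability vector $\nu$ on the subsets of $\K$, define
\[
F_\nu=\sum_T\nu_T\Big[\imath(\M_T;Y^n)-\sum_{k\notin T}\imath(\M_k;X_k^n|Y^n)\Big].
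\]
Let $\Lambda(\nu)$ be the supremum of
\[
\sum_T\nu_T\Big[I(U_T;Y)-\sum_{k\notin T}I(U_k;X_k|Y)\Big]
\]
over independent channels $P_{U_k|X_k}$. The minimax theorem turns \eqref{Thetafin} into
\[
\Theta(r)=\min_\nu\Big\{\Lambda(\nu)+\sum_T\nu_T\sum_{k\notin T}r_k\Big\}.
\]
Since $\Lambda$ is Lipschitz and $r=O_P(1)$, a finite net of vectors $\nu$ approximates this minimum. Moreover $\imath(\M_k;X_k^n|Y^n)\leq-\log g_k$. By \eqref{cut}, it therefore suffices to show that for each fixed $\nu$,
\begin{equation}\label{Fgoal}
F_\nu\leq n\Lambda(\nu)+o_P(n).
\end{equation}

\noindent\underline{\textit{Decomposition into blocks}}: Fix $\ell$. After adding unused samples, we can split time into $N=n/\ell$ blocks, with contents $\mathbf X_{k,j}$ and $\mathbf Y_j$. Write $\mathbf Y_{-j}$ for all blocks of $Y^n$ but the $j$th. As in \cite{CW}, put $U_{k,j}=(\M_k,\mathbf X_{k,<j})$. The chain rule gives
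\begin{align*}
\imath(\M_k;X_k^n|Y^n)&=\textstyle\sum_j\imath(U_{k,j};\mathbf X_{k,j}|Y^n),\\
\imath(\M_T;Y^n)&=\textstyle\sum_j\big[\imath(U_{T,j};\mathbf Y_j|\mathbf Y_{-j})+e_{T,j}\big],\\
e_{T,j}&=\log\frac{P(\mathbf Y_j|\M_T,\mathbf Y_{>j})}{P(\mathbf Y_j|U_{T,j},\mathbf Y_{-j})}.
\end{align*}
As $\E[\exp e_{T,j}]\leq1$, we have $\E[e_{T,j}]\leq0$ and $\E[e_{T,j}^+]\leq1$.

Given $\mathbf Y_{-j}$, block $j$ has its original law, and the $U_{k,j}$ are outputs of independent channels $p_k(u|x)$ with inputs $\mathbf X_{k,j}$. Taking $\ell=1$ shows that
\begin{equation}\label{weak}
\E[F_\nu]\leq n\Lambda(\nu)
\end{equation}
for every $n$ and all independent stochastic encoders with discrete outputs.

For general $\ell$, let $\pi_{k,j}$ be the likelihood vector $(p_k(U_{k,j}|x))_x$, normalized to have sum one. It is a function of $(\M_k,\mathbf X_{k,<j},\mathbf Y_{>j})$. Replace each $\imath(U_{k,j};\mathbf X_{k,j}|Y^n)$ by its conditional mean given $(U_{k,j},Y^n)$. The errors are martingale differences with bounded second moments, so their sum is $o_P(n)$.

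By Bayes' rule, the contribution of block $j$ to $F_\nu$, apart from the terms $e_{T,j}$, is now a fixed function $\varphi(\pi_{1,j},\ldots,\pi_{K,j},\mathbf Y_j)$. This function is continuous on a compact set because the source pmf is positive. Let
\[
Z_j=\varphi(\pi_{1,j},\ldots,\pi_{K,j},\mathbf Y_j)-\ell\Lambda(\nu)
\]
and $\bar Z=\frac1N\sum_jZ_j$. Then $F_\nu\leq n\Lambda(\nu)+N\bar Z+e+o_P(n)$, where $e\geq0$ and $\E[e]\leq n/\ell$. As $\ell$ is arbitrary, \eqref{Fgoal} follows if $\bar Z\leq o_P(1)$ for each fixed $\ell$.

\smallskip
\noindent\underline{\textit{Product weights}}: Fix a block index $l$. Let $h=h_0\prod_kh_k$, where $h_0\in[0,1]$ is a function of $\mathbf Y_{\geq l}$ and $h_k\in[0,1]$ is a function of $(\M_k,X_k^n,\mathbf Y_{\geq l})$. We claim that
\begin{equation}\label{prodw}
\sum_{j<l}\big(\E[Z_jh]\big)^+\leq C\sqrt N .
\end{equation}
Here and below, $C$ depends only on the source and on $\ell$.

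For $j<l$, condition on $\mathbf Y_{-j}$ and define
\begin{align*}
\hat h_k(u,x)&=\E[h_k|U_{k,j}=u,\mathbf X_{k,j}=x,\mathbf Y_{-j}],\\
\bar h_k(u)&=\textstyle\sum_x\pi_u(x)\hat h_k(u,x),\\
q_k(x)&=\textstyle\sum_up_k(u|x)\bar h_k(u),
\end{align*}
where $\pi_u$ is the normalized likelihood vector of $u$. Conditioning also on $\mathbf Y_j$ does not change $\hat h_k$. Two variance bounds hold:
\begin{itemize}
\item $\sum_{j<l}\E[\Var(\hat h_k|U_{k,j},Y^n)]\leq1$, because $\E[h_k|U_{k,j},Y^n]$ is a martingale in $j$ with values in $[0,1]$;
\item $\sum_{j<l}\E[\Var(\E[h_k|\mathbf X_{k,j},Y^n]\,|\,Y^n)]\leq1$, because the blocks $\mathbf X_{k,j}$ are independent given $Y^n$.
\end{itemize}
By positivity, the law of $\mathbf X_{k,j}$ given $(U_{k,j},Y^n)$ is within constant factors of $\pi_{k,j}$, and its law given $Y^n$ is bounded below. With $\osc(q)=\max q-\min q$, the two bounds therefore imply
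\begin{equation}\label{twob}
\sum_{j<l}\E\big[(\hat h_k-\bar h_k)^2+\osc(q_k)^2\big]\leq C .
\end{equation}

Add to the kernel $p_k(u|x)\bar h_k(u)$ one output of weight $\max q_k-q_k(x)$. The result is a multiple of a channel, and its original outputs keep the likelihood vectors $\pi_u$. Apply \eqref{weak} at blocklength $\ell$ to these $K$ channels. The terms that involve an added output have total weight at most $\sum_k\osc(q_k)$, so
\[
\E\Big[Z_j\prod_k\bar h_k\,\Big|\,\mathbf Y_{-j}\Big]\leq C\sum_k\osc(q_k).
\]
By conditional independence, $\E[Z_jh]=\E[Z_jh_0\prod_k\hat h_k]$. Now \eqref{twob} and the Cauchy--Schwarz inequality give \eqref{prodw}.

\smallskip
\noindent\underline{\textit{Concentration}}: We use a moment argument in the spirit of \cite{IK}. Choose $\tau>0$ with $\tau|Z_j|\leq1/2$ and fix an integer $p$. For $j_1<\cdots<j_p$,
\[
\prod_{i=1}^p(1+\tau Z_{j_i})=1+\tau\sum_{i=1}^pZ_{j_i}\prod_{i'>i}(1+\tau Z_{j_{i'}}).
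\]
Approximate $\varphi$ uniformly by a function that is constant on finitely many product cells. Each product over $i'>i$ then becomes a nonnegative combination of weights $h$ as above, with $l=j_{i+1}$, or $l=N+1$ if $i=p$. The number of terms and their coefficients are bounded independently of $N$.

Sum over the indices, apply \eqref{prodw}, let $N\to\infty$, and refine the approximation. Tuples with repeated indices contribute $O(1/N)$, so $\limsup\E(1+\tau\bar Z)^p\leq1$. Hence $\limsup\Pr[\bar Z>\delta]\leq(1+\tau\delta)^{-p}$ for all $p$ and $\delta>0$. This proves $\bar Z\leq o_P(1)$.

\section{Differentiability of the Gaussian Exponent}\label{app:diff}

Fix positive rates $R$ and a maximizer $b$ in \eqref{ThetaG}. Call $T$ \emph{tight} if it attains the minimum in \eqref{Psi}. Let $\lambda$ be any supergradient of $\Theta$ at $R$. Then $(R,b)$ maximizes $\Psi(r,b')-\lambda\cdot r$ over $r,b'\geq0$. The optimality conditions give a probability vector $\nu$ on the tight sets with
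\begin{equation}\label{KKT}
\lambda_k=\sum_{T\not\ni k}\nu_T\geq s_ke^{-2b_k}\sum_{T\ni k}\nu_Te^{-2f_T(b)},
\end{equation}
where equality holds if $b_k>0$.

If $\lambda_k$ were zero, the right-hand side would be positive. So $\lambda_k>0$, and some tight $T$ omits $k$. If $b_k$ were zero, adding $k$ to $T$ would lower its value by $R_k$. So $b_k>0$ for all $k$.

By strict concavity of the logarithm, $f_T+f_{T'}>f_{T\cup T'}+f_{T\cap T'}$ whenever neither of $T,T'$ contains the other. The tight sets thus form a chain $T_0\subsetneq\cdots\subsetneq T_L$. For $k\in T_j\setminus T_{j-1}$, \eqref{KKT} reads
\[
\sum_{i\geq j}\nu_{T_i}\big(1+s_ke^{-2b_k-2f_{T_i}(b)}\big)=1 .
\]
These equations determine $\nu_{T_L},\ldots,\nu_{T_1}$ in turn, and hence $\nu_{T_0}$. The supergradient is therefore unique, so $\Theta$ is differentiable at $R$ with positive gradient.

\end{document}
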